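# Sharp Widening Factors for Doubly-Robust Functional Confidence Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Testa et al. (2025) construct simultaneous confidence bands for the functional average treatment effect from a Gaussian process limit, which they state under an expected Hölder condition. We show that this limit can fail, and we determine exactly how much wider the bootstrap band must be made. Suppose that the nuisance functions are fitted on an independent sample, that the usual consistency and remainder conditions hold uniformly in time, and that the pointwise variance is continuous and positive. At confidence levels of at least 80%, the Gaussian bootstrap band is then asymptotically valid after multiplication by any constant above $\sqrt{2\pi}$. No central limit theorem in function space, entropy condition, or moment above the second is needed. The constant is sharp: in one randomized experiment with differentiable curves and known nuisance functions, every smaller factor gives coverage tending to zero along a subsequence. For random-sign multipliers the sharp constant is $2$ at every level, and no multiplier distribution does better. If the fits are cross-fitted, or the variance is allowed to be discontinuous, no finite constant suffices.

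## 1 Introduction

When the outcome of a study is a curve, a treatment effect is usually reported with a band meant to cover the whole effect curve. The standard construction simulates a Gaussian process with the estimated covariance and takes a quantile of its standardized supremum (Degras, 2011). Its usual justification is a central limit theorem in the space of continuous functions (Dette et al., 2020).

Testa et al. (2025) bring this approach to observational studies through a doubly-robust estimator, DR-FoS. Their regularity condition is unusually weak, since it bounds only the *first moment* of the modulus of continuity. Their Theorem 12 states that $\sqrt n(\hat\beta-\beta)$ then converges to a Gaussian process. The proof, however, bounds the modulus of $\hat\beta$ rather than that of $\sqrt n(\hat\beta-\beta)$, and we show that the statement is false. Their condition does yield a uniform law of large numbers. This raises the question of how much simultaneous inference a law of large numbers can support.

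Earlier work does not answer it. The bootstrap central limit theorem holds only when the ordinary one does (Giné and Zinn, 1990). Bastian and Kutta (2026) and Bastian (2026) obtain bands without a functional limit theorem by approximation on a grid. The latter result, which is the closest to ours, needs no widening and is uniform over distributions. It requires more than two moments of the sup-norm and a bounded associated Gaussian process. Deng (2020) inflates bootstrap quantiles slightly, under tail conditions on the largest observation. With only marginal moments, Gaussian critical values can fail completely (Kock and Preinerstorfer, 2023), and existing remedies replace the sample mean by a robust estimator (Liu and Lopes, 2024; Bartl and Mendelson, 2025).

We keep both the estimator and the bootstrap, and make three contributions. First, we prove that any widening factor above $\sqrt{2\pi}$ gives asymptotic coverage $1-\alpha$ for $\alpha\le0.2$. With random-sign multipliers, any factor above $2$ does so for all $\alpha$. This requires an independent training sample, nuisance conditions that are uniform in time, and a continuous positive variance. For the mean of i.i.d. continuous curves, the only further condition is a finite *first* moment of the sup-norm. Second, we give one distribution showing that both constants are sharp and that every multiplier distribution needs a factor of at least $2$. Third, we show that no finite factor works in general under cross-fitting, or without continuity of the variance.

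The numbers $2$ and $\sqrt{2\pi}$ are the constants in the classical symmetrization inequalities for expected suprema (Ledoux and Talagrand, 1991). For bounded data, such inequalities give confidence regions once concentration terms are added (Arlot et al., 2010). Our result concerns the conditional bootstrap quantile at its nominal level, with no additive term, in a setting where the supremum need not concentrate.

Section 2 recalls the target. Section 3 defines the bands and states the coverage theorem. Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in Appendix A.

### 1.1 Notation and setup

We observe i.i.d. copies $\mathcal D_1,\dots,\mathcal D_n$ of $\mathcal D=(A,X,\mathcal Y)$, where $A$ is a binary treatment, $X$ a covariate vector, and $\mathcal Y\in C[0,1]$. We write $\|f\|=\sup_t|f(t)|$ and $w(f;\delta)=\sup_{|s-t|\le\delta}|f(s)-f(t)|$. The positive and negative parts of $x$ are $x^+$ and $x^-$. The standard normal distribution function is $\Phi$, with $\bar\Phi=1-\Phi$, and $z$ is defined by $2\bar\Phi(z)=\alpha$. Quantiles are lower quantiles, and $0/0=0$. The law of $\mathcal D$ never depends on $n$.

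## 2 Definition and identification

The target is the functional average treatment effect $\beta=\mathbb E[\mathcal Y^{(1)}-\mathcal Y^{(0)}]$, where $\mathcal Y^{(0)},\mathcal Y^{(1)}$ are the potential outcomes.

**Assumption 1 (Identifiability).**

- **a.** $\mathcal Y=\mathcal Y^{(A)}$.
- **b.** $(\mathcal Y^{(0)},\mathcal Y^{(1)})$ is independent of $A$ given $X$.
- **c.** $\pi^{(a)}(X)=\mathbb P[A=a\mid X]>0$ almost surely, for $a=0,1$.

Let $\mu^{(a)}(X)=\mathbb E[\mathcal Y\mid X,A=a]$, and define
$$\gamma^{(a)}(\mathcal D)=\mu^{(a)}(X)+\frac{\mathbf 1\{A=a\}\,(\mathcal Y-\mu^{(a)}(X))}{\pi^{(a)}(X)},\qquad \gamma=\gamma^{(1)}-\gamma^{(0)}.$$
Under Assumption 1, $\beta=\mathbb E[\gamma(\mathcal D)]$. We write $\varphi=\gamma-\beta$ for the influence function, $\Sigma$ for its covariance function, and $\sigma^2(t)=\Sigma(t,t)$.

## 3 Estimation and inference

### 3.1 Estimation

Let $\hat\pi^{(a)}$ and $\hat\mu^{(a)}$ be fitted on a training sample independent of $\mathcal D_1,\dots,\mathcal D_n$. Substituting them in $\gamma$ gives $\hat\gamma$ and the scores $\hat\gamma_i=\hat\gamma(\mathcal D_i)$. The one-step DR-FoS estimator and its variance estimate are
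$$\hat\beta=\frac1n\sum_{i=1}^n\hat\gamma_i,\qquad \hat\sigma^2=\frac1n\sum_{i=1}^n(\hat\gamma_i-\hat\beta)^2 .$$
The *cross-fitted* version uses the same formulas. It divides the sample into $J$ equal folds and computes the scores in each fold from fits trained on the other folds.

### 3.2 Inference

Let $\xi_1,\dots,\xi_n$ be i.i.d. multipliers with mean zero and variance one, independent of all the data. Define
$$\hat G=\frac1{\sqrt n}\sum_{i=1}^n\xi_i(\hat\gamma_i-\hat\beta),\qquad T_n^*=\Big\|\frac{\hat G}{\hat\sigma}\Big\|,\qquad T_n=\Big\|\frac{\sqrt n(\hat\beta-\beta)}{\hat\sigma}\Big\| .$$
Let $\hat u$ be the $(1-\alpha)$-quantile of $T_n^*$ given the data. The band widened by the factor $c$ is
$$C_\alpha(c)=\hat\beta\pm c\,\hat u\,\hat\sigma/\sqrt n .$$
It contains the whole curve $\beta$ exactly when $T_n\le c\hat u$. With Gaussian multipliers, $\hat G$ is a draw from the Gaussian process with the estimated covariance, so $C_\alpha(1)$ is the simultaneous parametric bootstrap band. Put
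$$c_\xi=\frac{2}{\mathbb E|\xi_1|}.$$
This equals $\sqrt{2\pi}\approx2.507$ for Gaussian multipliers and $2$ for random signs.

**Assumption 2 (Inference).**

- **a.** $\sup_t\int(\hat\gamma(\mathcal D;t)-\gamma(\mathcal D;t))^2\,d\mathbb P=o_{\mathbb P}(1)$.
- **b.** $\sqrt n\,\|\int\hat\gamma\,d\mathbb P-\beta\|=o_{\mathbb P}(1)$.
- **c.** $\hat\pi^{(a)}\in[\kappa,1-\kappa]$ for some $\kappa>0$.
- **d.** $\mathbb E\|\mathcal Y\|<\infty$.
- **e.** The fitted curves $\hat\mu^{(a)}(X)$ are continuous with integrable norm, and $\lim_{\delta\to0}\limsup_n\mathbb E[w(\hat\mu^{(a)}(X);\delta)]=0$.
- **f.** $\sigma$ is finite, continuous and positive on $[0,1]$.

**Remark 3.** Conditions **a** and **b** are the consistency and remainder conditions of Testa et al. (2025, Assumption 6), made uniform in $t$. The supremum stays outside the integral. Condition **c** is theirs. For integrable curves, **d** and **e** follow from their expected Hölder conditions, which have the form $\mathbb E[w(\cdot\,;\delta)]\le L\delta^\tau$. Condition **f** is added, and Proposition 11 shows why. Assumption 2 does not imply that a Gaussian process with covariance $\Sigma$ has bounded paths.

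**Theorem 4 (Coverage after widening).** *Let Assumptions 1 and 2 hold, with an independent training sample. Suppose that the multipliers are Gaussian and $0<\alpha\le0.2$, or that they are random signs and $0<\alpha<1$. Then, for every $c>c_\xi$,*
$$\liminf_{n\to\infty}\mathbb P[\beta\in C_\alpha(c)]\ge1-\alpha .$$

**Remark 5.** The proof splits each score into a finite-dimensional part and a residual. The residuals are small at each fixed time, although their sum may have a large supremum. We select a time using only the residuals of subjects with positive multipliers. The other residuals are conditionally independent of that time, so they contribute little there. The bootstrap therefore reproduces a fraction $\mathbb E\xi_1^+=1/c_\xi$ of a peak in the residual sum. Selecting a point with one part of a sample is the device behind symmetrization in probability (Giné and Zinn, 1984). The remaining work is to combine it with the finite-dimensional part without losing the level.

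Any random curve $Z$ defines a randomized experiment. Let $A$ be a fair coin and $X$ be uniform on $[0,1]$, with $A,X,Z$ independent, and set
$$\mathcal Y^{(1)}=Z/2,\qquad \mathcal Y^{(0)}=-Z/2. \tag{1}$$
Then $\gamma=Z$. With the true nuisance functions, $\hat\beta$ is the sample mean of the $Z_i$, which gives the following special case.

**Corollary 6 (Functional means).** *Let $Z_i$ be i.i.d. in $C[0,1]$, with $\mathbb E\|Z_1\|<\infty$ and a continuous positive variance function. For the multipliers and levels of Theorem 4, the multiplier band for $\mathbb EZ_1$, widened by any $c>c_\xi$, has asymptotic coverage at least $1-\alpha$.*

## 4 Lower bounds

The first example uses the true nuisance functions, so it applies with or without cross-fitting.

**Theorem 7 (Sharpness).** *There is an experiment of the form (1) with the following properties when the true nuisance functions are used.*

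1. *The curves are continuously differentiable, $\mathbb E[w(\mathcal Y;\delta)]\le\delta$, Assumptions 1 and 2 hold, and the centered Gaussian process with covariance $\Sigma$ has continuous paths.*
2. *Along a subsequence $n_l$, $\sqrt n\|\hat\beta-\beta\|\to\infty$ in probability.*
3. *Along the same subsequence, $\mathbb P[\beta\in C_\alpha(c)]\to0$ for every multiplier distribution, every $\alpha\in(0,1)$ and every $c<c_\xi$.*

The first two parts contradict Theorem 12 of Testa et al. (2025), even with $\tau=1$. The third shows that the failure reaches the band. It also applies to bands built from pointwise Gaussian quantiles, which are narrower. Since $\mathbb E|\xi_1|\le1$, Theorems 4 and 7 give the exact constants.

**Corollary 8 (Exact factors).** *Consider the infimum of the factors $c$ for which $C_\alpha(c)$ has asymptotic coverage at least $1-\alpha$ whenever Assumptions 1 and 2 hold with an independent training sample. It equals $\sqrt{2\pi}$ for Gaussian multipliers and $\alpha\le0.2$. For every $\alpha$, it equals $2$ for random signs and is at least $2$ for any multiplier distribution.*

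For scalar outcomes, cross-fitting retains the guarantees of an independent training sample. Here it does not.

**Theorem 9 (Cross-fitting).** *Fix $J\ge2$. There are an experiment of the form (1), with bounded outcomes that are constant in time, and a regression algorithm with the following properties when the true propensity score is used. In every fold, Assumption 2 holds with zero remainder and $\mathbb E[w(\hat\mu^{(a)}(X);\delta)]\le\delta$ for large $n$. Nevertheless, the cross-fitted band satisfies*
$$\lim_{n\to\infty}\mathbb P[\beta\in C_\alpha(c)]=0$$
*for every finite $c$, every $\alpha\in(0,1)$ and every multiplier distribution.*

**Remark 10.** The algorithm in Theorem 9 is adversarial. It shows that accuracy and expected smoothness of the fits cannot alone justify the pooled band. A valid alternative is to apply Theorem 4 to each fold at level $\alpha/J$ and average the $J$ bands. The average is centered at the cross-fitted estimator and has the required coverage by the union bound.

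**Proposition 11 (Discontinuous variance).** *For every $c>0$ there is an experiment of the form (1), with $\mathbb E[w(\mathcal Y;\delta)]\le\delta$ and $1\le\sigma^2\le1+9c^2$, such that the following holds. With the true nuisance functions and Gaussian or random-sign multipliers, $\liminf_n\mathbb P[\beta\in C_\alpha(c)]=0$ for every $\alpha\in(0,1)$.*

## 5 Conclusion

An expected Hölder condition does not give DR-FoS a Gaussian process limit. With an independent training sample and Assumption 2, simultaneous inference is still possible. The exact worst-case widening is $\sqrt{2\pi}$ for the Gaussian bootstrap at the usual levels, and $2$ for the best multiplier distribution.

Our guarantees hold for each fixed law, and they do not assert that the band has width of order $n^{-1/2}$. We have not analyzed the crossing-based calibration of Liebl and Reimherr (2023). We also leave open the range of levels above $\alpha=0.2$ for Gaussian multipliers, and whether $c_\xi$ is sharp for other multiplier distributions.

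## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.* 38, 51–82.

Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.

Bastian, P. (2026). Fair confidence bands for rough functional data. arXiv:2612.14908.

Bastian, P. and Kutta, T. (2026). Simultaneous inference for partially observed functional time series. arXiv:2606.31269.

Degras, D. A. (2011). Simultaneous confidence bands for nonparametric regression with functional data. *Statist. Sinica* 21, 1735–1765.

Deng, H. (2020). Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877.

Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. *Ann. Statist.* 48, 1168–1192.

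Giné, E. and Zinn, J. (1984). Some limit theorems for empirical processes. *Ann. Probab.* 12, 929–989.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* 18, 851–869.

Hahn, M. G. (1977). Conditions for sample-continuity and the central limit theorem. *Ann. Probab.* 5, 351–360.

Kock, A. B. and Preinerstorfer, D. (2023). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. arXiv:2310.12863.

Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* 27, 1922–1938.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Liebl, D. and Reimherr, M. (2023). Fast and fair simultaneous confidence bands for functional parameters. *J. R. Stat. Soc. B* 85, 842–868.

Liu, M. and Lopes, M. E. (2024). Robust max statistics for high-dimensional inference. arXiv:2409.16683.

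Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

Strassen, V. and Dudley, R. M. (1969). The central limit theorem and ε-entropy. *Lecture Notes in Math.* 89, 224–231.

Testa, L., Boschi, T., Chiaromonte, F., Kennedy, E. H. and Reimherr, M. (2025). Doubly-robust functional average treatment effect estimation. arXiv:2501.06024.

## Appendix A. Proofs of main results

Whenever we select a maximizer of a continuous function on $[0,1]$, we take the smallest one.

### A.1 A Gaussian comparison

We use three published facts.

- **Anderson's inequality** (Anderson, 1955). If $G$ is a centered Gaussian element and $K$ is a symmetric convex Borel set, then $\mathbb P[G+f\in K]\le\mathbb P[G\in K]$ for every fixed $f$.
- **The S-inequality** (Latała and Oleszkiewicz, 1999). If $K$ is also closed and $\mathbb P[G\in K]\le1-2\bar\Phi(z)$, then $\mathbb P[cG\in K]\le1-2\bar\Phi(z/c)$ for every $c\ge1$.
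- **Grünbaum's inequality** (Lovász and Vempala, 2007, Lemma 5.4). A real random variable with a log-concave law is at least its mean with probability at least $1/e$.

**Lemma 12.** *Let $G$ be a centered Gaussian element of $C[0,1]$, independent of the multipliers. Let $s>0$ and finitely many $a_i$ be fixed continuous functions. Define*
$$F(f)=\Big\|\frac{|f|+|\sum_ia_i|}{s}\Big\|,\qquad W=\max\Big\{\Big\|\frac{G+\sum_i\xi_i^+a_i}{s}\Big\|,\ \Big\|\frac{G-\sum_i\xi_i^-a_i}{s}\Big\|\Big\},$$
*and let $x$ be the $(1-\alpha)$-quantile of $F(G)$. In either case of Theorem 4, $\mathbb P[c_\xi W\ge x]\ge\alpha'$, where $\alpha'>\alpha$ depends only on $\alpha$ and the multiplier law.*

*Proof.* Put $\Lambda=\frac12\sum_i\xi_ia_i$ and $\Delta=\frac12\sum_i|\xi_i|a_i$. The two numerators in $W$ are $G+\Lambda\pm\Delta$, so $W=\|(|G+\Lambda|+|\Delta|)/s\|$. Anderson's inequality, applied given the multipliers, yields
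$$\mathbb P[c_\xi W\ge x]\ge\mathbb P\Big[\Big\|\frac{c_\xi|G|+c_\xi|\Delta|}{s}\Big\|\ge x\Big].$$

Given $G$, let $t_1$ attain $F(c_\xi G)$. The variable $c_\xi\Delta(t_1)$ has conditional mean $\sum_ia_i(t_1)$. For random signs it equals this mean. For Gaussian multipliers it is a linear combination of independent half-normal variables, so its law is log-concave. Hence $c_\xi|\Delta(t_1)|\ge|\sum_ia_i(t_1)|$ with conditional probability at least $r$, where $r=1$ for signs and $r=1/e$ for Gaussians. It follows that
$$\mathbb P[c_\xi W\ge x]\ge r\,\mathbb P[F(c_\xi G)\ge x].$$

For $y<x$, the set $\{F\le y\}$ is closed, symmetric and convex, and contains $G$ with probability below $1-\alpha$. Applying the S-inequality and letting $y\uparrow x$ gives $\mathbb P[F(c_\xi G)\ge x]\ge2\bar\Phi(z/c_\xi)$. We therefore take $\alpha'=2r\bar\Phi(z/c_\xi)$.

For signs, $\alpha'=2\bar\Phi(z/2)>\alpha$. For Gaussians, $\alpha'/\alpha$ increases with $z$, because the normal hazard rate is increasing. At $\alpha=0.2$ we have $z/\sqrt{2\pi}<0.52$, so $\alpha'>0.6/e>0.22$. ∎

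### A.2 Theorem 4

Multiplying the outcomes and regression fits by a constant changes neither $T_n$ nor $T_n^*$, so we assume $\inf_t\sigma(t)\ge2$. Fix $\varepsilon\in(0,1)$. For functions, $o_{\mathbb P}(1)$ refers to the sup-norm.

**Step 1: Stratification.** The process $\varphi$ has continuous paths and a continuous second moment. Hence $t\mapsto\varphi(\mathcal D;t)$ is continuous into $L^2$, and its range is compact. Approximate a finite net of this range by simple functions. This gives a partition of the sample space into finitely many strata, with probabilities $p_j>0$, such that
$$m_j(t)=\mathbb E[\varphi(\mathcal D;t)\mid\text{stratum }j]\quad\text{and}\quad v=\sum_jp_jm_j^2$$
satisfy $\sigma^2-v\le\varepsilon^2$. The $m_j$ are continuous, $\sum_jp_jm_j=0$, and $v\ge1$.

Let $Z_i=\hat\gamma_i-\int\hat\gamma\,d\mathbb P$. Given the training sample, let $\hat m_j(t)$ and $\rho_j(t)$ be the mean and variance of $Z_i(t)$ within stratum $j$. By condition **a**, $\hat m_j=m_j+o_{\mathbb P}(1)$, and with probability tending to one
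$$\sup_t\sum_jp_j\rho_j(t)\le2\varepsilon^2. \tag{2}$$
Let $I_j$ be the set of subjects in stratum $j$, and let $N_j=|I_j|$. Define
$$a_i=\frac{Z_i-\hat m_j}{\sqrt n}\quad(i\in I_j),\qquad S=\sum_ia_i,\qquad s^2=v+\sum_ia_i^2 .$$

Suppose that an index set $I$ is determined by the stratum memberships and by auxiliary variables independent of all the data. Then
$$\Big\|\sum_{i\in I}a_i\Big\|=o_{\mathbb P}(\sqrt n). \tag{3}$$
Indeed, at a fixed $t$ the sum is conditionally centered, with variance $O_{\mathbb P}(1)$ by (2). Moreover,
$$\mathbb E\,w\Big(n^{-1/2}\sum_{i\in I}a_i;\delta\Big)\le2\,\mathbb E\,w(\hat\gamma_1;\delta)\le\frac2\kappa\Big(\mathbb E\,w(\mathcal Y;\delta)+\sum_{a=0,1}\mathbb E\,w(\hat\mu^{(a)}(X);\delta)\Big).$$
The right side vanishes as $n\to\infty$ and then $\delta\to0$, by **d**, dominated convergence and **e**. Approximation on a finite grid proves (3).

Let $G_n=\sum_jn^{-1/2}(N_j-np_j)m_j$. By the multinomial central limit theorem, $G_n$ converges in law to $G=\sum_j\sqrt{p_j}\,\zeta_jm_j$, where the $\zeta_j$ are independent standard normal variables. Substitute $Z_i=\hat m_j+\sqrt n\,a_i$ and use $\sum_jp_j\hat m_j=0$, condition **b**, and (3) with $I=I_j$. This gives
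$$\sqrt n(\hat\beta-\beta)=G_n+S+o_{\mathbb P}(1),\qquad \hat\sigma^2=s^2+o_{\mathbb P}(1), \tag{4}$$
$$\hat G=\sum_j\Big(n^{-1/2}\sum_{i\in I_j}\xi_i\Big)m_j+\sum_i\xi_ia_i+o_{\mathbb P}(1). \tag{5}$$

We also need a sampling fact. Suppose that, given the data, a set $I$ and a time $t$, we draw a uniformly random subset $R\subset I$ containing a fraction $\eta$ of $I$. Then $\sum_{i\in R}a_i(t)$ has conditional mean $\eta\sum_{i\in I}a_i(t)$ and conditional variance at most $\eta s^2(t)$. Since $s\ge1$,
$$\eta\Big(1+\Big\|\sum_{i\in I}a_i\Big\|\Big)=o_{\mathbb P}(1)\quad\Longrightarrow\quad\sum_{i\in R}a_i(t)=o_{\mathbb P}(s(t)). \tag{6}$$

**Step 2: An upper bound for $T_n$.** By (3), we may choose $b_n\to\infty$ so slowly that
$$b_nn^{-1/2}\Big(1+\max_j\Big\|\sum_{i\in I_j}a_i\Big\|\Big)=o_{\mathbb P}(1).$$
Put $n_j=\lfloor np_j-b_n\sqrt n\rfloor$. The event that $N_j\ge n_j$ for every $j$ has probability tending to one, and we work on it from now on.

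Select $n_j$ subjects uniformly from each $I_j$, and call the selected set $\mathcal K$ the *core*. Define $S_\circ$ and $s_\circ$ like $S$ and $s$, with sums over $\mathcal K$ only, and let
$$F(f)=\big\|(|f|+|S_\circ|)/s_\circ\big\| .$$
Given the memberships, the core consists of a deterministic number of independent draws from each stratum. Thus $F$ is independent of $G_n$ on our event.

Let $t_0$ maximize $(|G_n|+|S|)/s$. This time does not depend on the choice of core. The omitted fraction of each stratum is $O_{\mathbb P}(b_n/\sqrt n)$, so (6) gives $S(t_0)-S_\circ(t_0)=o_{\mathbb P}(s(t_0))$. Since $s_\circ\le s$, (4) implies
$$T_n\le(1+o_{\mathbb P}(1))\,F(G_n)+o_{\mathbb P}(1).$$

Let $x$ be the $(1-\alpha)$-quantile of $F(G)$, with $F$ held fixed and $G$ independent of it. Every realization of $F$ is $1$-Lipschitz, and $G_n$ converges to $G$ in the bounded Lipschitz metric. By independence, $\mathbb P[F(G_n)\le x+\varepsilon]\ge1-\alpha-o(1)$. Therefore
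$$\mathbb P\big[T_n\le(1+\varepsilon)x+2\varepsilon\big]\ge1-\alpha-o(1). \tag{7}$$

**Step 3: Decoupling the multipliers.** Draw i.i.d. multipliers $\xi_i'$ and the normal variables $\zeta_j$, independently of each other and of everything above. We construct $\xi$, with the correct conditional law, so that
$$\hat G(t)=G(t)+\sum_i\xi_i'a_i(t)+o_{\mathbb P}(s(t)) \tag{8}$$
at any random time $t$ determined by the data, the core, $\xi'$ and $\zeta$.

In the Gaussian case, for $i\in I_j$ set
$$\xi_i=\xi_i'-\frac1{N_j}\sum_{h\in I_j}\xi_h'+\frac{\zeta_j}{\sqrt{N_j}} .$$
These variables are i.i.d. standard normal given the data and the core. Their sum over $I_j$ is $\sqrt{N_j}\,\zeta_j$. The difference $\xi_i-\xi_i'$ is constant on $I_j$ and is $O_{\mathbb P}(n^{-1/2})$. Thus (3) and (5) give (8).

For random signs, let $K_j$ be the quantile of the Binomial$(N_j,1/2)$ law at $\Phi(\zeta_j)$. Within $I_j$, reverse the smallest number of signs of $\xi'$ that leaves exactly $K_j$ positive signs, choosing them uniformly among the signs of the surplus kind. The resulting $\xi$ is exchangeable within strata and has independent binomial counts, so it consists of i.i.d. signs. Also $(2K_j-N_j)/\sqrt{N_j}=\zeta_j+o_{\mathbb P}(1)$. The reversed signs form a random subset of one of the two sets $\{i\in I_j:\xi_i'=\pm1\}$, with fraction $O_{\mathbb P}(n^{-1/2})$. Thus (3), (5) and (6) give (8).

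**Step 4: A lower bound for $T_n^*$.** Let $\mathcal K_+=\{i\in\mathcal K:\xi_i'>0\}$, and define
$$V_+=G+\sum_{i\in\mathcal K_+}\xi_i'a_i,\qquad s_+^2=v+\sum_{i\in\mathcal K_+}a_i^2 .$$
Let $t_+$ maximize $|V_+|/s_+$. Condition on the training sample, the memberships, the index set $\mathcal K$, $\xi'$, $\zeta$ and the observations in $\mathcal K_+$. Then $t_+$ is fixed, and the other observations are independent draws from their strata. Consider
$$R_+=\sum_{i\notin\mathcal K_+}\xi_i'a_i(t_+),\qquad Q_+=\sum_{i\notin\mathcal K_+}a_i(t_+)^2 .$$
Both $N_j/n$ and $n^{-1}\sum_{i\in I_j}(\xi_i')^2$ converge in probability to $p_j$. By (2), the conditional expectations of $R_+^2$ and $Q_+$ are therefore at most $3\varepsilon^2$ with probability tending to one. Markov's inequality gives $|R_+|\le\sqrt\varepsilon$ and $Q_+\le\varepsilon$, except with probability at most $6\varepsilon+o(1)$.

On this event, $s(t_+)\le\sqrt{1+\varepsilon}\,s_+(t_+)$. Using $s_+\le s_\circ$, and then (4) and (8), we obtain
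$$\Big\|\frac{V_+}{s_\circ}\Big\|\le\frac{|V_+(t_+)|}{s_+(t_+)}\le\sqrt{1+\varepsilon}\,\frac{|V_+(t_+)+R_+|}{s(t_+)}+\sqrt\varepsilon\le\big(\sqrt{1+\varepsilon}+o_{\mathbb P}(1)\big)T_n^*+\sqrt\varepsilon+o_{\mathbb P}(1).$$
The same argument applies to the core subjects with negative multipliers. Let $W$ be the variable of Lemma 12 formed from $G$, $\xi'$, $s_\circ$ and $(a_i)_{i\in\mathcal K}$. We have shown that
$$\mathbb P\big[W>(1+\varepsilon)T_n^*+2\sqrt\varepsilon\big]\le12\varepsilon+o(1). \tag{9}$$

**Step 5: Comparing the quantiles.** Let $\mathbb P^*$ denote probability given all the data and the core. Lemma 12 gives $\mathbb P^*[c_\xi W\ge x]\ge\alpha'$. By Markov's inequality, the event in (9) has $\mathbb P^*$-probability below $\alpha'-\alpha$, outside an event of probability at most $12\varepsilon/(\alpha'-\alpha)+o(1)$. When this holds,
$$\mathbb P^*\big[c_\xi\{(1+\varepsilon)T_n^*+2\sqrt\varepsilon\}\ge x\big]>\alpha,$$
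and so $x\le c_\xi\{(1+\varepsilon)\hat u+2\sqrt\varepsilon\}$. Together with (7), this gives
$$T_n\le(1+\varepsilon)^2c_\xi\hat u+4c_\xi\sqrt\varepsilon+2\varepsilon \tag{10}$$
with probability at least $1-\alpha-12\varepsilon/(\alpha'-\alpha)-o(1)$.

Finally, $T_n^*\ge|\hat G(0)|/\hat\sigma(0)$. Condition **a** and the scalar multiplier central limit theorem imply that $\hat u\ge z/2$ with probability tending to one. Since $c>c_\xi$, the right side of (10) is then at most $c\hat u$ for all small $\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

### A.3 Theorem 7

Rare spikes at separated scales are a classical source of counterexamples to the central limit theorem in $C[0,1]$; see Strassen and Dudley (1969) and Hahn (1977) for early counterexamples. We arrange for many small spikes to coincide at one time.

**A family of curves.** Fix a smooth function $\psi$ with support in $(0,1)$, with $0\le\psi\le1$ and $\psi(1/2)=1$. Divide $\mathcal I_l=[2^{-l},2^{1-l}]$ into $k_l$ equal cells, and let $\psi_{lk}$ be $\psi$ rescaled to cell $k$. Define
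$$H_l=h_lB_l\sum_{k=1}^{k_l}\eta_{lk}\psi_{lk},\qquad Z=U+\sum_{l\ge1}(H_l-\mathbb EH_l). \tag{11}$$
Here $U$ is a random sign, the $B_l$ and $\eta_{lk}$ are Bernoulli variables, and all are independent. We will choose sample sizes $1=n_0<n_1<\cdots$ so that
$$\mathbb P[H_l\ne0]\le2^{-l}/n_{l-1},\qquad \mathbb E\|H_l'\|\le2^{-l}. \tag{12}$$
Then $Z$ is centered and continuously differentiable, with $\mathbb E\|Z'\|\le2$. Experiment (1) has $\beta=0$ and $\mathbb E[w(\mathcal Y;\delta)]\le\delta$. At sample size $n_l$, with probability at least $1-2^{-l}$, no subject has $H_m\neq0$ for any $m>l$. We work on this event.

Write $y(t)=(Z_i(t)-\hat\beta(t))_{i\le n}\in\mathbb R^n$. With $|\cdot|$ the Euclidean norm,
$$\hat G(t)/\hat\sigma(t)=\langle\xi,y(t)\rangle/|y(t)|. \tag{13}$$

**Parameters.** Proceed recursively. Put $d_l=1+\sum_{m<l}k_m$, and choose strictly increasing integers $\lambda_l$ with $\lambda_l^{1/3}\ge l\sqrt{d_l}$. Set
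$$q_l=2^{-\lambda_l},\quad k_l=\lambda_lq_l^{-2\lambda_l},\quad h_l=\lambda_l^{-2/3}\sqrt{n_l},\quad \mathbb EB_l=\lambda_l/n_l,\quad \mathbb E\eta_{lk}=q_l .$$
With the other parameters fixed, $\mathbb P[H_l\ne0]=O(1/n_l)$ and $\|H_l'\|=O(\sqrt{n_l})$. Thus (12) holds once $n_l$ is large enough.

Since $\mathrm{Var}\,H_l(t)\le q_l$, the series $\sigma^2=1+\sum_l\mathrm{Var}\,H_l$ converges uniformly, and $\sigma$ is continuous. A centered Gaussian process with the covariance of $H_l$ has expected sup-norm at most $\sqrt{2q_l\log(2k_l)}=O(\lambda_l2^{-\lambda_l/2})$. This is summable, so the Gaussian process with covariance $\Sigma$ has continuous paths. The other conditions in part 1 are immediate, because the true nuisance functions are used.

**The statistic.** Take $n=n_l$ and write $\lambda=\lambda_l$. Call a subject *active* if its $B_l$ equals one. The number $M$ of active subjects satisfies $M/\lambda\to1$ in probability. On $\mathcal I_l$, the function $\hat\sigma$ differs from the sample standard deviation of the $U_i$ by at most $\lambda^{-2/3}\sqrt M$. Hence $\hat\sigma=1+o_{\mathbb P}(1)$ there.

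If $M\le2\lambda$, the conditional probability that no cell has $\eta_{lk}=1$ for every active subject is at most $\exp(-k_lq_l^{2\lambda})=e^{-\lambda}$. At the center of such a cell,
$$\sqrt n\,\hat\beta=O_{\mathbb P}(1)+\lambda^{-2/3}(M-\lambda q_l)=\lambda^{1/3}(1+o_{\mathbb P}(1)).$$
This proves part 2 and shows that $T_n\ge\lambda^{1/3}(1+o_{\mathbb P}(1))$.

**The bootstrap.** Outside $\mathcal I_l$, the vectors $y(t)$ lie in a subspace of dimension at most $d_l$. The projection of $\xi$ on this subspace has expected squared length at most $d_l$. By (13), these times contribute $O_{\mathbb P}(\sqrt{d_l})=o_{\mathbb P}(\lambda^{1/3})$ to $T_n^*$.

On $\mathcal I_l$, the sample mean of $H_l$ is at most $h_lM/n=o_{\mathbb P}(1)$. Since all spikes are nonnegative,
$$\sup_{\mathcal I_l}|\hat G|\le O_{\mathbb P}(1)+\lambda^{-2/3}\max\Big\{\sum_{i\text{ active}}\xi_i^+,\ \sum_{i\text{ active}}\xi_i^-\Big\}=\lambda^{1/3}\big(c_\xi^{-1}+o_{\mathbb P}(1)\big).$$
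The last step is the law of large numbers, with $\mathbb E\xi_1^+=\mathbb E\xi_1^-=1/c_\xi$. Thus $T_n^*\le\lambda^{1/3}(c_\xi^{-1}+o_{\mathbb P}(1))$. Markov's inequality transfers this bound to the conditional quantile $\hat u$. Comparing it with the lower bound on $T_n$ proves part 3. ∎

### A.4 Theorem 9

Use (1) with $Z=U$, a random sign that is constant in time. Then $\beta=0$ and $\mu^{(a)}=0$. We take $\hat\mu^{(0)}=\hat\mu^{(1)}=-f/2$ for a function $f$ defined below. With $\theta=2A-1$, the score is
$$\hat\gamma(\mathcal D;t)=U+\theta f(X;t).$$
Its mean is zero for every $f$, so the remainder vanishes.

**The algorithm.** Let $M=\lfloor\log\log n\rfloor$, with $n$ large. Define two covariate regions,
$$\mathcal R_1=[0,M/n),\qquad \mathcal R_2=\big[M/n,(M+\sqrt M)/n\big),$$
and divide each into $M^7$ equal bins. A *code* is a function $u:[0,1]\to\{-1,0,1\}$ that is constant on bins, vanishes outside $\mathcal R_1\cup\mathcal R_2$, and is nonzero on at most $2M$ bins. It *matches* a set of subjects if $u(X_i)=\theta_i$ for every member with $X_i\in\mathcal R_1\cup\mathcal R_2$.

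There are at most $3^{2M^7}=n^{o(1)}$ codes. Divide the time interval into equal cells, one for each code, and let $\psi_u$ be $\psi$ rescaled to the cell of $u$. For $t$ in that cell, the algorithm returns
$$f(x;t)=\sqrt n\,\psi_u(t)\,u(x)\times\begin{cases}\mathbf 1\{x\in\mathcal R_1\}&\text{if $u$ matches the training set,}\\ M^2\,\mathbf 1\{x\in\mathcal R_2\}&\text{otherwise.}\end{cases}$$
For every training set,
$$\sup_t\int f(x;t)^2dx\le nM^4\cdot2M\cdot\frac{M}{nM^7}=\frac2M,\qquad \int\|\partial_tf(x;\cdot)\|\,dx\le n^{-1/2+o(1)}.$$
This verifies Assumption 2 and the bound on the modulus.

**The statistic.** Let $M_1$ be the number of subjects in $\mathcal R_1$, so that $M_1/M\to1$ in probability. With probability tending to one, $\mathcal R_2$ contains at most $2\sqrt M$ subjects, every fold has a subject in $\mathcal R_2$, and no bin contains two subjects. In particular, with probability tending to one some code matches the whole sample.

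Write the cross-fitted scores as $\hat\gamma_i=U_i+\sqrt n\,e_i$. Since $\sum_i\|e_i\|=O_{\mathbb P}(M^3)=o_{\mathbb P}(\sqrt n)$, we have, uniformly in time,
$$\sqrt n\,\hat\beta=\sum_ie_i+O_{\mathbb P}(1),\qquad \hat\sigma^2=1+\sum_ie_i^2+o_{\mathbb P}(1),\qquad \hat G=\sum_i\xi_ie_i+O_{\mathbb P}(1).$$
At the center of the cell of a code matching the whole sample, $e_i=\mathbf 1\{X_i\in\mathcal R_1\}$. Hence $T_n\ge\sqrt M(1+o_{\mathbb P}(1))$.

**The bootstrap.** Fix $t$ in the cell of a code $u$. There are three cases.

- If $u$ matches every fold, then $e_i(t)=\psi_u(t)\mathbf 1\{X_i\in\mathcal R_1\}$.
- If $u$ fails on exactly one fold, take a subject in $\mathcal R_2$ from another fold. Its own fold is matched and its training set is not, so its $e_i(t)$ equals $M^2\psi_u(t)$. All subjects in $\mathcal R_1$ have $|e_i(t)|\le\psi_u(t)$.
- If $u$ fails on two or more folds, it matches no training set, so $e_i(t)=0$ for all subjects in $\mathcal R_1$.

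Apply the Cauchy–Schwarz inequality to the subjects in $\mathcal R_2$. In all three cases,
$$\frac{|\sum_i\xi_ie_i(t)|}{(1+\sum_ie_i(t)^2)^{1/2}}\le\frac{|\sum_{X_i\in\mathcal R_1}\xi_i|}{\sqrt{M_1}}+\frac1{M^2}\sum_{X_i\in\mathcal R_1}|\xi_i|+\Big(\sum_{X_i\in\mathcal R_2}\xi_i^2\Big)^{1/2}.$$
The right side does not depend on $t$ and is $O_{\mathbb P}(M^{1/4})$. Thus $\hat u=O_{\mathbb P}(M^{1/4})$, and $T_n/\hat u\to\infty$ in probability. ∎

### A.5 Proposition 11

Use the family (11) with $B_l=1$ and
$$k_l=2^l,\qquad \lambda_l=\tfrac12\log k_l,\qquad \mathbb E\eta_{lk}=\lambda_l/n_l,\qquad h_l=3c\sqrt{n_l/\lambda_l}.$$
Choose $n_l$ large enough that (12) holds and $(1-\lambda_l/n_l)^{n_l}\ge\frac12e^{-\lambda_l}$. The levels have disjoint supports, so $1\le\sigma^2\le1+9c^2$.

At $n=n_l$, each cell of $\mathcal I_l$ contains no observed spike with probability at least $\frac12k_l^{-1/2}$, independently across cells. Such a cell therefore exists with probability tending to one. At its center, $\sqrt n\,\hat\beta=-3c\sqrt{\lambda_l}+O_{\mathbb P}(1)$ and $\hat\sigma=1+o_{\mathbb P}(1)$. Hence $T_n\ge3c\sqrt{\lambda_l}\,(1+o_{\mathbb P}(1))$.

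The vectors $y(t)$ in (13) lie in a union of fewer than $2^{l+1}$ subspaces of dimension at most two, one for each cell of the first $l$ levels. Apply the sub-Gaussian tail bound to an orthonormal basis of each subspace. This gives $\mathbb P^*[T_n^*>u]\le2^{l+3}e^{-u^2/4}$, and so $\hat u\le\sqrt{8\lambda_l}\,(1+o(1))$. Since $3>\sqrt8$, the coverage tends to zero along $n_l$. ∎
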